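\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newenvironment{proof}{\par\noindent{\sc Proof. }}{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\e}{\varepsilon}

\title{\LARGE\bf A short convergence proof for variable structure control
of parabolic equations with stable Galerkin spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Levaggi states that, for a coercive and weakly continuous
parabolic control system and under a growth condition on the controls, a
subsequence of the Faedo-Galerkin approximations converges weakly, together
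with its time derivatives, to a solution. We give a short, self-contained
proof from Gronwall's lemma and one extraction of a subsequence. We assume
that the orthogonal projections on the Galerkin spaces are bounded in the
energy space, at least along a subsequence. The original statement does not
list this condition, but we show that the statement is false for every
family of Galerkin spaces that violates it. For arbitrary families we recover
everything except the convergence of the derivatives, provided the operator
is weakly continuous at almost every fixed time, as autonomous and linear ones
are. The results are illustrated on the heat equation with Neumann control.
\end{abstract}

\section{Introduction}\label{sec1}

Sliding mode control keeps the state of a system on a prescribed surface by
means of a feedback, usually a discontinuous one. Its theory for ordinary
differential equations is presented in \cite{Utk}. One way to transfer it to
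a partial differential equation is to design the feedback for
finite-dimensional approximations and then let the dimension grow.

Zolezzi \cite{Zol} took this route for semilinear equations, and Levaggi
\cite{Lev05} adapted it to a variational setting that includes Neumann
boundary control. More general growth conditions, for monotone operators,
were later considered in \cite{Lev13}. The main result of \cite{Lev05}, its
Theorem 3.1, is a convergence theorem for the approximations. Its proof
starts with an energy estimate and extracts an auxiliary weak limit of the
nonlinear term. It then refers to \cite{Lio} for a limit problem containing
this unknown term, refers to \cite{Zol} for the convergence of the time
derivatives, and finally identifies the term.

We give a proof without these intermediate stages. The derivatives are
bounded first, in one line, and a single subsequence is extracted in the
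space where the operator is assumed to be weakly continuous. Each term of the
approximate problem, including the initial value, then tends directly to the
corresponding term of the exact one. There is no auxiliary limit, no
integration by parts against test functions and no reconstruction of the
derivative. Neither the Lions-Magenes nor the Aubin-Lions embedding theorem
is used in this proof.

One point in the statement needs care. In \cite{Lev05} the finite-dimensional
spaces $V_k$ are required to satisfy $\bigcup_kV_k=V$. Taken literally, this
makes $V$ finite-dimensional by Baire's theorem, a case which our theorem
includes. If it is read as mere density, \emph{the statement is false}, even
for the uncontrolled heat equation. What is missing is a bound in $V$ for a
subsequence of the orthogonal projections on $V_k$, condition (\ref{S})
below. We assume it, and we prove that the statement fails whenever it is
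violated. Thus our proof covers exactly the Galerkin families for which the
theorem is true, with all its conclusions and with no added assumption on the
operator, the input or the controls.

The tools are classical, and the simplification lies in how few are needed.
Bounding the derivative through a projection goes back at least to the
special bases of Lions \cite{Lio}. For other classes of equations it is done
in \cite{BR} and \cite{BER}, where the limit is then taken through test
functions; \cite{BR} also obtains the initial value from continuity of the
trace, as we do. For linear equations, Tantardini and Veeser \cite{TV} showed
that stability of the projections is equivalent to quasi-optimality of the
Galerkin method, and our necessity result is an analogue of theirs. For
arbitrary families we argue at fixed times, an idea taken from the theory of
pseudo-monotone evolution equations \cite{Hir,BR,KR}, and we borrow a
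truncation device from Brezis and Lieb \cite{BL}.

Section \ref{sec2} fixes the setting. Section \ref{sec3} opens with the
convergence theorem and its complete proof, which depends on nothing that
follows it. It continues with the necessity of (\ref{S}), arbitrary families
and sliding motions. Section \ref{sec4} treats the heat equation and gives two
explicit counterexamples.

\section{Abstract setting and problem statement}\label{sec2}

We are given a parabolic system with finitely many inputs and a surface in
its state space. The question is whether approximate motions that stay closer
and closer to the surface produce a true motion on it.

\begin{ex}\label{ex1}\rm
The model problem of \cite{Lev05} is
\begin{equation}\label{heat}
 \partial_tQ=\Delta Q+qQ\ \mbox{ in }\Omega,\qquad
 \partial_nQ=u(t)g\ \mbox{ on }\Gamma,\qquad Q(0,\cdot)=y_0 .
\end{equation}
Here $\Omega$ is a bounded domain with smooth boundary $\Gamma$,
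$q\in L^\infty(\Omega)$, $g\in L^2(\Gamma)$ and $u$ is scalar. The surface is
given by $\int_\Omega Q\gamma=0$ for a fixed function $\gamma$.
\end{ex}

\subsection{Variational formulation}

The assumptions of this subsection are those of \cite{Lev05} and hold
throughout. All spaces are real. Let $V$ be a separable reflexive Banach
space, continuously and densely embedded in a Hilbert space $H$, so that
$V\subset H\subset V'$. The three norms are $\|\cdot\|$, $|\cdot|$ and
$\|\cdot\|_*$. The scalar product of $H$ is $(\cdot,\cdot)$ and the duality
pairing is $\la\cdot,\cdot\ra$. A seminorm $[\cdot]$ on $V$ satisfies
$[v]+\lambda|v|\ge\beta\|v\|$ for some $\lambda,\beta>0$.

Fix $T>0$, write $L^p(X)$ for $L^p(0,T;X)$, and let
\[
 W=W(0,T)=\{y\in L^2(V):\ \dot y\in L^2(V')\}.
\]
This space is reflexive, being a closed subspace of $L^2(V)\times L^2(V')$.
Averaging $y(t)=y(\tau)+\int_\tau^t\dot y$ over $\tau\in(0,T)$ shows that
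\begin{equation}\label{trace}
 y\mapsto y(t)\ \mbox{ is a bounded linear map from $W$ to $V'$},
 \qquad 0\le t\le T.
\end{equation}

The operators $A(t):V\to V'$ may be nonlinear, and $Ay$ denotes the function
$t\mapsto A(t)y(t)$. The number $\la A(t)v,w\ra$ is measurable in $t$, and
continuous in $v$ along straight lines. For some $c_1,\alpha>0$, $c_2\ge0$
and $\nu\in\R$,
\begin{gather}
 \|A(t)v\|_*\le c_1\|v\|+c_2,\label{bound}\\
 \la A(t)v,v\ra\ge\alpha[v]^2+\nu|v|^2,\label{coer}\\
 y_k\weak y\mbox{ in }W\ \Longrightarrow\ Ay_k\weak Ay\mbox{ in }L^2(V').
 \label{weakA}
\end{gather}
Since $\beta^2\|v\|^2\le2[v]^2+2\lambda^2|v|^2$, condition (\ref{coer}) gives
\begin{equation}\label{gard}
 \la A(t)v,v\ra\ge a\|v\|^2-b|v|^2,\qquad
 a=\alpha\beta^2/2,\quad b=\alpha\lambda^2+|\nu|.
\end{equation}

A \emph{control} is a square integrable function on $(0,T)$ with values in a
fixed closed convex set $U\subset\R^m$. The input is a map
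$f:[0,T]\times U\to V'$, and $f(u)$ denotes $t\mapsto f(t,u(t))$. For
controls $u$ and $u_k$ we assume
\begin{gather}
 \int_0^T\|f(u)\|_*^2\le C\|u\|_{L^2(0,T)}^2,\label{boundf}\\
 u_k\weak u\mbox{ in }L^2(0,T)\ \Longrightarrow\
 f(u_k)\weak f(u)\mbox{ in }L^2(V').\label{weakf}
\end{gather}
The measurability of $Ay$, for $y\in W$, and of $f(u)$ is implicit in
(\ref{weakA}) and (\ref{weakf}). Given $y_0\in H$, we look for a control $u$
and a function $y\in W$ such that
\begin{equation}\label{P}
 \dot y+Ay=f(u)\ \mbox{ in }L^2(V'),\qquad y(0)=y_0.
\end{equation}

\begin{ex}\label{ex2}\rm
For (\ref{heat}) take $H=L^2(\Omega)$, $V=H^1(\Omega)$, $[v]=|\nabla v|$,
$\|v\|^2=[v]^2+|v|^2$, $U=\R$ and
\[
 \la Av,w\ra=(\nabla v,\nabla w)-(qv,w),\qquad
 \la f(t,u),w\ra=u\int_\Gamma gw .
\]
Both maps are linear and bounded, hence weakly continuous, and (\ref{coer})
holds with $\alpha=1$ and $\nu=-\|q\|_\infty$.
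\end{ex}

\section{Main results}\label{sec3}

A \emph{Galerkin family} is an increasing sequence of finite-dimensional
subspaces $V_k\subset V$ whose union $V_\infty$ is dense in $V$. Given
controls $u_k$ and data $y_{0,k}\in V_k$, the approximate motions are
functions $y_k\in H^1(0,T;V_k)$ such that, for almost every $t$,
\begin{equation}\label{Pk}
 (\dot y_k,v)=\la f(u_k)-Ay_k,v\ra\quad\forall v\in V_k,\qquad
 y_k(0)=y_{0,k}.
\end{equation}
We abbreviate $r_k=f(u_k)-Ay_k$. Let $P_k$ be the $H$-orthogonal projection
on $V_k$, and let $p_k$ be its norm as an operator from $V$ to $V$. We call
the family \emph{stable} if
\begin{equation}\label{S}
 \liminf_{k\to\infty}p_k<\infty.\tag{S}
\end{equation}

\begin{teo}\label{main}
Let $y_k$ solve (\ref{Pk}). Suppose that $y_{0,k}\to y_0$ in $H$ and that,
for some $M,N\ge0$ and all $k$,
\begin{equation}\label{grow}
 \|u_k\|_{L^2(0,t)}^2\le M\int_0^t|y_k|^2+N,\qquad 0\le t\le T.
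\end{equation}
If the family is stable, there are a control $u^*$ and a function $y^*\in W$
satisfying (\ref{P}) such that, along a subsequence,
\[
 y_k\weak y^*\mbox{ in }W,\qquad
 y_k\overset{*}{\weak}y^*\mbox{ in }L^\infty(H),\qquad
 u_k\weak u^*\mbox{ in }L^2(0,T).
\]
\end{teo}

\begin{proof}
\emph{Step 1: energy.} Fix $\bar u\in U$. Apply (\ref{boundf}) to the control
equal to $u_k$ before time $t$ and to $\bar u$ afterwards. By (\ref{grow}),
\[
 \int_0^t\|f(u_k)\|_*^2\le C\Big(M\int_0^t|y_k|^2+N+T|\bar u|^2\Big).
\]
The choice $v=y_k(t)$ in (\ref{Pk}), with (\ref{gard}) and Young's
inequality, gives
\[
 \frac{d}{dt}|y_k|^2+a\|y_k\|^2\le2b|y_k|^2+a^{-1}\|f(u_k)\|_*^2 .
\]
So $E_k(t)=|y_k(t)|^2+a\int_0^t\|y_k\|^2$ satisfies
$E_k(t)\le c+c\int_0^tE_k$, with $c$ independent of $k$ and $t$, and
$E_k\le ce^{cT}$ by Gronwall's lemma. Thus $y_k$ is bounded in $L^\infty(H)$
and in $L^2(V)$. By (\ref{grow}), (\ref{boundf}) and (\ref{bound}), $u_k$ is
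bounded in $L^2(0,T)$ and $r_k$ in $L^2(V')$.

\emph{Step 2: derivative.} Since $\dot y_k(t)\in V_k$, for every $v\in V$ we
have
\begin{equation}\label{der}
 (\dot y_k,v)=(\dot y_k,P_kv)=\la r_k,P_kv\ra\le p_k\|r_k\|_*\|v\|.
\end{equation}
By (\ref{S}), a subsequence of $y_k$ is bounded in $W$.

\emph{Step 3: limit.} By reflexivity, $(y_k,u_k)\weak(y^*,u^*)$ in
$W\times L^2(0,T)$ along a subsequence. The controls form a closed convex
set, so $u^*$ is a control. By (\ref{trace}), $y^*(0)=y_0$. By (\ref{weakA})
and (\ref{weakf}),
\[
 \dot y_k+Ay_k-f(u_k)\ \weak\ \dot y^*+Ay^*-f(u^*)\quad\mbox{in }L^2(V').
\]
For $k\ge j$ the left side vanishes on $V_j$ at almost every time, hence so
does the right side. As $j$ is arbitrary and $V_\infty$ is dense, (\ref{P})
follows. Finally, $y_k$ is bounded in $L^\infty(H)$ and converges against
every element of $L^2(H)$, which is dense in $L^1(H)$. This is the weak*
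convergence.
\end{proof}

\begin{rem}\rm
Stability enters only in Step 2. Steps 1 and 3 give the conclusion whenever a
subsequence of $\dot y_k$ is bounded in $L^2(V')$, and the conclusion implies
such a bound. They therefore apply to every individual sequence of
approximations for which the conclusion is true, whatever the family.
\end{rem}

\begin{rem}\rm
By the uniform boundedness principle, (\ref{S}) holds if $P_k\gamma\to\gamma$
in $V$ for all $\gamma\in V$. This convergence follows from the literal
condition $\bigcup_kV_k=V$, and it is used without proof in
\cite[Section 4]{Lev05}.

If $V$ is a Hilbert space, a stable family can always be chosen. Write
$\|v\|=|\Lambda v|$, with $\Lambda$ positive and self-adjoint in $H$ with
domain $V$. For each $j\in\mathbb Z$ take an orthonormal basis of the
spectral subspace of $\Lambda$ for $[2^j,2^{j+1})$. List all these vectors
and let $V_k$ be the span of the first $k$. Then $p_k\le2$.
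\end{rem}

We next show that no weaker condition on the family can replace (\ref{S}).

\begin{prop}\label{nec}
Let $V,H,A$ be as in Section \ref{sec2}, and let $\{V_k\}$ be any Galerkin
family that is not stable. There are an input $f$, linear in $u\in U=\R$,
controls $u_k$, and solutions $y_k$ of (\ref{Pk}) with $y_{0,k}=0$, which
satisfy all the other hypotheses of Theorem \ref{main} and for which
$\|\dot y_k\|_{L^2(V')}\to\infty$. In particular no subsequence converges
weakly in $W$.
\end{prop}

\begin{proof}
We have $p_k\to\infty$. Choose unit vectors $v_k\in V$ and $g_k\in V'$ with
$\la g_k,P_kv_k\ra\ge p_k/2$, and numbers $\kappa_k\ge1$ with
$\|v\|\le\kappa_k|v|$ on $V_k$. Take disjoint intervals $I_k\subset(0,T)$
whose lengths $\ell_k>0$ satisfy $\kappa_k\ell_k^{1/2}\to0$, and put
\[
 f(t,u)=u\sum_j\mathbf 1_{I_j}(t)\,g_j,\qquad
 u_k=\ell_k^{-1/2}\,\mathbf 1_{I_k}.
\]
Then (\ref{boundf}), (\ref{weakf}) and (\ref{grow}) hold, with $C=N=1$ and
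$M=0$.

A solution $y_k$ exists by Tonelli's delay method. Fix $k$, replace
$A(t)y_k(t)$ in (\ref{Pk}) by $A(t)y_k(t-\delta)$, with the value $0$ for
$y_k$ at negative times, and integrate successively over intervals of length
$\delta$. By (\ref{bound}) and Gronwall's lemma in the finite-dimensional
space $V_k$, the resulting functions are Lipschitz uniformly in $\delta$.
Along a sequence $\delta\to0$, they and their delayed versions have a common
weak limit in $W$. By (\ref{weakA}) it solves (\ref{Pk}).

Step 1 gives $|y_k(t)|\le K$ with $K$ independent of $k$ and $t$. The
equalities in (\ref{der}), with $v=v_k$, show that almost everywhere on $I_k$
\[
 \|\dot y_k\|_*\ge\la r_k,P_kv_k\ra
 \ge p_k\big(\tfrac12\ell_k^{-1/2}-c_1\kappa_kK-c_2\big).
\]
Hence $\|\dot y_k\|_{L^2(V')}\ge p_k(\frac12-o(1))\to\infty$.
\end{proof}

For the usual operators, the convergence of the derivatives is all that is
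lost without stability.

\begin{teo}\label{arb}
In Theorem \ref{main}, replace stability by the assumption that
$A(t):V\to V'$ is weakly sequentially continuous for almost every $t$. Then
all conclusions hold, with $y_k\weak y^*$ in $L^2(V)$ instead of $W$. In the
setting of Section \ref{sec2} the new assumption is automatic if $A$ is
linear or independent of $t$.
\end{teo}

\begin{proof}
The last assertion follows from (\ref{bound}) in the linear case, and from
(\ref{weakA}) applied to constant functions in the autonomous case.

By Step 1, along a subsequence, $y_k\weak y^*$ in $L^2(V)$, $u_k\weak u^*$ in
$L^2(0,T)$ and $r_k\weak r$ in $L^2(V')$. As before, $u^*$ is a control and
the weak* convergence holds. Integrating (\ref{Pk}), and using the bound on
$|y_k(t)|$ and the density of $V_\infty$, we get
$y_k(t)\weak y_0+\int_0^tr$ in $V'$ for every $t$. By dominated convergence
this limit is a representative of $y^*$. So $y^*\in W$, $y^*(0)=y_0$ and
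$\dot y^*=r$. Since $V$ is reflexive and embeds in $V'$, it also follows that
\begin{equation}\label{pt}
 \mbox{every $V$-bounded subsequence of $y_k(t)$ tends to $y^*(t)$ weakly
 in $V$.}
\end{equation}

Fix $v\in V$ and $\e>0$, and let $d_k=|\la Ay_k-Ay^*,v\ra|$. By
(\ref{bound}), the functions $(d_k-\e\|y_k\|^2)^+$ are dominated by a
constant multiple of $1+\|y^*\|$. They tend to zero almost everywhere.
Indeed, $\|y_k(t)\|$ is bounded along the indices for which they are positive
at $t$, so (\ref{pt}) and the weak continuity of $A(t)$ apply. Therefore
\[
 \limsup_k\int_0^Td_k\le\e\,\sup_k\int_0^T\|y_k\|^2 .
\]
Letting $\e\to0$ gives $d_k\to0$ in $L^1(0,T)$. With (\ref{weakf}) and the
separability of $V$, this yields $r=f(u^*)-Ay^*$.
\end{proof}

The sliding property \cite[Corollary 3.1]{Lev05} now follows quickly. Put
$K=\sup_{k,t}|y_k(t)|$. For a map $s:D\to\R^m$ let $S=\{y\in D:s(y)=0\}$.

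\begin{cor}\label{slide}
Under the hypotheses of Theorem \ref{main} or of Theorem \ref{arb}, suppose
that $s(y_k(t))\to0$ for almost every $t$ and that either
\begin{itemize}
 \item[(1)] $D=V$ and $s$ is affine and continuous; or
 \item[(2)] $V$ is compactly embedded in $H$, $D\subset H$ contains the ball
 $\{|y|\le K\}$, and $s$ is continuous for the norm of $H$.
\end{itemize}
Then $y^*(t)\in S$ for almost every $t$.
\end{cor}

\begin{proof}
Property (\ref{pt}) holds under Theorem \ref{main} too, by (\ref{trace}). By
Fatou's lemma, $\liminf_k\|y_k(t)\|<\infty$ for almost every $t$. For such
$t$, a subsequence of $y_k(t)$ tends to $y^*(t)$ weakly in $V$, and in case
(2) strongly in $H$. In both cases $s(y_k(t))\to s(y^*(t))$ along it.
\end{proof}

In case (2) the conclusion extends to every $t$, because the elements of $W$
are continuous with values in $H$ (see \cite[Proposition 2.4]{BR}).

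\section{An application}\label{sec4}

Consider Example \ref{ex2}, and let $V_k$ be spanned by the first $k$
eigenfunctions of the Neumann Laplacian. These are orthogonal both in $H$ and
in $V$, so $p_k=1$. Let $s(y)=(y,\gamma)$, where
\[
 \gamma\in H^2(\Omega),\qquad\partial_n\gamma=0,\qquad
 \int_\Gamma g\gamma\ne0,\qquad (y_0,\gamma)=0 .
\]
Put $y_{0,k}=P_ky_0$, $\gamma_k=P_k\gamma$ and $b_k=\int_\Gamma g\gamma_k$.
Then $b_k$ has a nonzero limit, and Green's formula gives
$\Delta\gamma_k=P_k\Delta\gamma$ and
\[
 \frac{d}{dt}s(y_k)=(\dot y_k,\gamma_k)
 =(y_k,\Delta\gamma_k+q\gamma_k)+b_ku_k .
\]
For large $k$ use the equivalent control \cite{Utk}, that is,
$u_k=-b_k^{-1}(y_k,\Delta\gamma_k+q\gamma_k)$. Then (\ref{Pk}) is a linear
ordinary differential system and $s(y_k(t))=(y_0,\gamma_k)\to0$. Moreover
$|u_k|\le c|y_k|$ with $c$ independent of $k$, which gives (\ref{grow}).
Theorem \ref{main} and Corollary \ref{slide} provide a solution of
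(\ref{heat}) sliding on $S$.

The following examples show what can happen with other Galerkin spaces. In
both, $T=1$, $\Omega=(0,\pi)$, $f=0$ and $u_k=0$. Let
$\la A_0v,w\ra=(v',w')$, and let $e_j$ be $\cos jx$ normalised in $H$, so
that $\|w\|_*^2=\sum_j(w,e_j)^2/(1+j^2)$ for $w\in H$. For $k\ge1$ put
\[
 n_k=2^{2^k},\qquad\phi_k=\frac{e_{n_k+1}+e_{n_{k+1}}}{\sqrt2},\qquad
 V_k={\rm span}\,\{e_0,\ldots,e_{n_k},\phi_k\}.
\]
This is a Galerkin family, and the $\phi_k$ are orthonormal in $H$.

\begin{ex}\rm
\emph{Weak convergence in $W$ can fail for the heat equation.} Take $A=A_0$
and $y_{0,k}=\phi_k/k$, which tends to $0$ in $H$. The solution of (\ref{Pk})
is $y_k=k^{-1}e^{-\mu_kt}\phi_k$, where $\mu_k=[\phi_k]^2\ge n_k^4/2$. Since
$\|\phi_k\|_*^2\ge1/(4n_k^2)$,
\[
 \int_0^1\|\dot y_k\|_*^2
 =\frac{\mu_k(1-e^{-2\mu_k})}{2k^2}\,\|\phi_k\|_*^2
 \ge\frac{n_k^2}{32k^2}\to\infty .
\]
\end{ex}

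\begin{ex}\label{ex4}\rm
\emph{With neither (\ref{S}) nor the assumption of Theorem \ref{arb}, the
limit need not solve (\ref{P}).} Let $\e_k=1/n_{k+1}$ and
$\sigma_k(t)={\rm dist}(t/\e_k^2,2\mathbb Z)$. The interval $[0,1]$ splits
into $\e_k^{-2}$ intervals on each of which $\dot\sigma_k$ is constant and
equal to $\pm\e_k^{-2}$. Set $\dot\sigma_k=0$ at their endpoints. Define
\begin{gather*}
 y^*(t)=(2+t)e_0,\qquad y_k=y^*+\e_k(2+\sigma_k)\phi_k,\\
 R_k=e_0+\sqrt2\,\e_k\dot\sigma_k\,e_{n_{k+1}}+A_0y_k,\qquad
 \chi_k(t,v)=\big(1-\e_k^{-2}|v-y_k(t)|\big)^+,\\
 A(t)v=A_0v-\sum_k\chi_k(t,v)R_k(t).
\end{gather*}
Then $\|R_k\|_*\le1+\sqrt2+3<6$, and $R_k$ agrees with $\dot y_k+A_0y_k$ as a
functional on $V_k$.

We check the assumptions on $A$. Measurability is clear. If $\chi_k(t,v)>0$,
then $|v|\ge1$, and $x=v-y^*(t)$ satisfies $(x,\phi_k)^2>|x|^2/2$. By
Bessel's inequality this happens for at most one $k$, and for only finitely
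many $k$ as $x$ ranges over a two-dimensional subspace. This proves
(\ref{bound}) and continuity along lines. It also proves (\ref{coer}), since
\[
 \la A(t)v,v\ra\ge[v]^2-6\|v\|\,|v|\ge\tfrac12[v]^2-19|v|^2 .
\]

To prove (\ref{weakA}), let $y\in W$, $h=(y-y_k,e_{n_k+1})$ and
$G_k=\{t:|h(t)|<\e_k^2\}$. Then $\chi_k(t,y(t))=0$ outside $G_k$, and
\[
 \dot h=\la\dot y,e_{n_k+1}\ra-\e_k\dot\sigma_k/\sqrt2 .
\]
The function $\dot h\mathbf 1_{G_k}$ is the derivative of $h$ truncated at
$\pm\e_k^2$, so its integral over any interval has modulus at most $2\e_k^2$.
Applying this on each interval where $\dot\sigma_k$ is constant and adding,
we find
\[
 {\rm meas}\,G_k\le\sqrt2\,\e_k\big(2+(n_k+2)\|\dot y\|_{L^2(V')}\big).
\]
The right side is summable in $k$, because $\e_k=n_k^{-2}$. The terms of
$\sum_k\chi_k(\cdot,y)R_k$ are uniformly bounded and disjointly supported, so
the series converges in $L^2(V')$ uniformly for $y$ in bounded subsets of
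$W$. Each term is a continuous function of $y\in L^2(H)$. Since $V\subset H$
is compact, so is $W\subset L^2(H)$, by the Aubin-Lions theorem
\cite[Chapter 1, Theorem 5.1]{Lio}. Condition (\ref{weakA}) follows.

Finally, $Ay_k=A_0y_k-R_k$, so $y_k$ solves (\ref{Pk}). It is the only
solution with its initial value, because on $V_k$ only
$\chi_1,\ldots,\chi_k$ can be nonzero and $A(t)$ is Lipschitz there,
uniformly in $t$. We have $y_k\to y^*$ in $H$, uniformly on $[0,1]$. But
every $\chi_k(t,y^*(t))$ is zero, and so $\dot y^*+Ay^*=e_0\ne0$.
\end{ex}

\section{Conclusions and future work}

For stable Galerkin families, the convergence theorem of \cite{Lev05} follows
from an energy estimate, a projection identity and one weak limit. For every
other family it fails for some input. If the operator is weakly continuous at
almost every fixed time, the limit motion and its sliding property are
obtained without stability.

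The input in Proposition \ref{nec} depends on time and is adapted to the
family. It remains to describe the families for which the derivatives
converge when a single input, such as the boundary operator of (\ref{heat}),
is fixed in advance.

\begin{thebibliography}{99}

\bibitem{BR} E. B\"aumle and M. R\r{u}\v{z}i\v{c}ka.
Note on the existence theory for evolution equations with pseudo-monotone
operators. arXiv:1510.00151, 2015.

\bibitem{BER} W.-J. Beyn, E. Emmrich and J. Rieger.
Semilinear parabolic differential inclusions with one-sided Lipschitz
nonlinearities. arXiv:1710.10591, 2017.

\bibitem{BL} H. Brezis and E. Lieb.
A relation between pointwise convergence of functions and convergence of
functionals. {\em Proc. Amer. Math. Soc.}, 88:486--490, 1983.

\bibitem{Hir} N. Hirano.
Nonlinear evolution equations with nonmonotonic perturbations.
{\em Nonlinear Anal.}, 13:599--609, 1989.

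\bibitem{KR} A. Kaltenbach and M. R\r{u}\v{z}i\v{c}ka.
Note on the existence theory for pseudo-monotone evolution problems.
arXiv:1905.13591, 2019.

\bibitem{Lev05} L. Levaggi.
Variable structure control for parabolic evolution equations.
arXiv:math/0506060, 2005.

\bibitem{Lev13} L. Levaggi.
Existence of sliding motions for nonlinear evolution equations in Banach
spaces. {\em Discrete Contin. Dyn. Syst.}, Supplement, 2013.

\bibitem{Lio} J.-L. Lions.
{\em Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non
lin\'eaires}. Dunod, Paris, 1969.

\bibitem{TV} F. Tantardini and A. Veeser.
The $L^2$-projection and quasi-optimality of Galerkin methods for parabolic
equations. {\em SIAM J. Numer. Anal.}, 54:317--340, 2016.

\bibitem{Utk} V. I. Utkin.
{\em Sliding Modes in Control and Optimization}. Springer, Berlin, 1992.

\bibitem{Zol} T. Zolezzi.
Variable structure control of semilinear evolution equations. In
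{\em Partial Differential Equations and the Calculus of Variations, Vol. II},
pages 997--1018. Birkh\"auser, Boston, 1989.

\end{thebibliography}

\end{document}
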